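# MAXIMUM FLOWS AND BREAKPOINTS IN THE BEST BOUND FOR RANDOM QUADRATIC KNAPSACK PROBLEMS

Claude

*Autonomous unpublished manuscript*

The network flow bound of Chaillou, Hansen and Mahieu is studied on random problems with $n$ variables. The profits are bounded and i.i.d., the weights are real and uniform on an interval, and the capacity is a fixed fraction of the total weight. Suppose that the interval is $[0,1]$, or $[1,R]$ with $R-1$ proportional to $\sqrt n$. It is shown that the number of maximum flows used by their algorithm, divided by $\log_3\ln n$, converges in distribution to a variable with values in $\{0,1,2\}$. The number of breakpoints of the Lagrangean function, divided by $\sqrt n$, converges in distribution to a positive variable. Both limits are explicit functionals of a Brownian bridge. If instead $2\le R=o(\sqrt{n/\ln n})$, both numbers equal one with probability tending to one.

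## 1. INTRODUCTION.

Let $V=\{1,\dots,n\}$. In set notation, the *quadratic knapsack problem* of Gallo, Hammer and Simeone ([6]) reads:

$$\text{Maximize } f(S)=\sum_{i,j\in S,\ i\le j}q_{ij}\tag{1}$$

subject to

$$a(S)=\sum_{j\in S}a_j\le b,\qquad S\subseteq V,\tag{2}$$

where $q_{ij}=q_{ji}\ge0$ and $a_j>0$. Chaillou, Hansen and Mahieu ([1]) bound the optimal value $f^*$ by the minimum over $\lambda\ge0$ of

$$\overline f(\lambda)=\lambda b+\max_S H_\lambda(S),\qquad H_\lambda(S)=f(S)-\lambda a(S).\tag{3}$$

Each evaluation of (3) is a maximum flow problem. They show that the maximizers are nested, so that $\overline f$ has $N\le n$ breakpoints. They minimize $\overline f$ by intersecting tangents, a device which goes back to Eisner and Severance ([3]), and they bound the number $I$ of flows by $n-1$. Their tests use random profits and uniform weights. We ask how large $N$ and $I$ really are on problems of that kind.

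Gallo, Grigoriadis and Tarjan ([5]) find all breakpoints within the time bound of one preflow computation. For tangent intersection applied to constrained shortest paths with integer data, Mehlhorn and Ziegelmann ([10]) obtain a logarithmic number of iterations. Hochbaum, Baumann, Goldschmidt and Zhang ([8]) base a heuristic for (1)-(2) on the breakpoints, and Schauer ([11]) shows that a very simple heuristic is asymptotically optimal on random problems. We know of no probabilistic result on $N$ or $I$. The closest work concerns convex hulls of integrated Brownian motion and integrated random walks, studied by Sinai ([12]) for Burgers' equation and by Vysotsky ([14]) for sticky particles.

Our model is the following.

- The $q_{ij}$, $i<j$, are i.i.d., with a fixed law on $[0,K]$ of mean $1$ and variance $\sigma^2>0$. The mean is only a normalization, and an atom at $0$ is allowed. The $q_{jj}$ lie in $[0,K]$.
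- The weights are $a_j=\varepsilon+U_j$, where $0\le\varepsilon\le1$ and the $U_j$ are uniform on $[0,1]$, independent of each other and of the profits. Up to scale, $\varepsilon=1/(R-1)$ gives real weights uniform on $[1,R]$.
- The capacity is $b=\beta a(V)$, with $0<\beta<1$ fixed.

For $\varepsilon=\kappa/\sqrt n$, with $\kappa\ge0$ fixed, we find the limit laws of $N/\sqrt n$ and of $I/\log_3\ln n$. The base 3 reflects a cubic rate of convergence, which is caused by the roughness of the limiting function.

Section 2 gives properties of the random Lagrangean function and settles the case of a narrow range of weights. Breakpoints are counted in section 3 and flows in section 4. The last section relates the results to published experiments.

## 2. PROPERTIES OF THE RANDOM LAGRANGEAN FUNCTION.

As $H_\lambda$ is supermodular, it has a smallest maximizer $S(\lambda)$. This set can only lose items when some of the products $\lambda a_j$ increase ([1, Property 4], Topkis [13]). The breakpoints are the values $\lambda>0$ at which $S(\lambda)$ changes. We put $d_j(S)=q_{jj}+\sum_{i\in S\setminus j}q_{ij}$ and $d_j=d_j(V)$, and we write "whp" for "with probability tending to one". The first three properties hold for arbitrary non-negative profits.

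**Property 1.** *$S(\lambda)=S$ if and only if*

$$\lambda a(T)<f(S)-f(S\setminus T)\quad\text{for }\emptyset\ne T\subseteq S,\tag{4}$$

$$\lambda a(T)\ge f(S\cup T)-f(S)\quad\text{for }T\subseteq V\setminus S.\tag{5}$$

*Proof.* Necessity is clear. Conversely, for any $A$, supermodularity and (5) give $H_\lambda(A)-H_\lambda(A\cap S)\le H_\lambda(A\cup S)-H_\lambda(S)\le0$. By (4), $H_\lambda(A\cap S)<H_\lambda(S)$ unless $A\supseteq S$. ∎

We regard $S(\lambda)$ as a jump process indexed by the slope $\lambda$, as Groeneboom ([7]) does for concave majorants. Let $\mathcal F_\lambda$ be generated by the profits and the sets $S(\mu)$, $\mu\le\lambda$. Call $j\in S(\lambda)$ *fragile* if raising $a_j$ to $1+\varepsilon$ changes $S(\lambda)$, and let $Y(\lambda)$ be the number of fragile items.

**Property 2.** *The number of breakpoints in $(\lambda_1,\lambda_2]$ is*

$$\int_{\lambda_1}^{\lambda_2}\big(E[Y(\lambda)\mid\mathcal F_\lambda]+Y_0(\lambda)\big)\frac{d\lambda}{\lambda}+D,$$

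*where $Y_0\ge0$, $EY_0(\lambda)\le\varepsilon n$ and $ED^2\le 2n\ln(\lambda_2/\lambda_1)$.*

*Proof.* Fix the profits and a set $S$ of size $k$. When $S(\lambda)=S$, the earlier sets contain $S$ and are determined by the weights outside $S$. Condition (5) involves only those weights, and (4) involves only the others. So, given $\mathcal F_\lambda$, the weights in $S$ have their original law conditioned on (4).

Let $G(\lambda)$ be the probability of (4), and $G_j(z)$ its probability given $a_j=z$. Condition (5) persists as $\lambda$ grows. Hence $(\lambda,\lambda']$ contains no breakpoint with conditional probability $G(\lambda')/G(\lambda)$, and the jump intensity with respect to $d\lambda/\lambda$ is $-\lambda G'/G$.

Now $\lambda^kG(\lambda)$ is the volume of the intersection of a fixed polytope with $[\lambda\varepsilon,\lambda(1+\varepsilon)]^k$. It is locally Lipschitz, and differentiation gives, almost everywhere,

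$$-\lambda G'=\sum_{j\in S}\big(G-G_j(1+\varepsilon)\big)+\varepsilon\sum_{j\in S}\big(G_j(\varepsilon)-G_j(1+\varepsilon)\big).$$

After division by $G$, the first term is $E[Y\mid\mathcal F_\lambda]$ and the second defines $Y_0$. Averaging over $S$ gives

$$EY_0\le\varepsilon\sum_jP(j\in S(\lambda)\mid a_j=\varepsilon)\le\varepsilon n.$$

Finally, $D$ is a counting process minus its continuous compensator, so $ED^2$ is the expectation of the integral. ∎

**Property 3.** *Whp the logarithms of any two breakpoints differ by more than $n^{-4}$.*

*Proof.* Let $\mu_j$ be the multiplier at which $j$ leaves $S(\lambda)$. By the supermodular inequality used in Property 1, $j\in S(\lambda)$ if and only if some $A\ni j$ is strictly better than all subsets of $A\setminus j$. Thus

$$\mu_j=\max_{A\ni j}\ \min_{A'\subseteq A\setminus j}\frac{f(A)-f(A')}{a(A\setminus A')}.$$

So, if $\mu_j>0$, then $\ln\mu_j$ decreases at rate at least $1/(2n)$ as $a_j$ increases. If $\mu_i<\mu_j$, then $\mu_i$ equals the multiplier at which $i$ leaves when $j$ is forced into the solution, and that multiplier does not depend on $a_j$. Each pair therefore fails with probability at most $4n^{-3}$. ∎

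We now use the randomness of the profits. Let $U_{(1)}\le\dots\le U_{(n)}$ be the ordered $U_j$, and let $S_k$ be the set of the $k$ lightest items. By a theorem of Csörgő and Révész ([2]), the problems can be constructed together with a standard Brownian bridge $B$ so that

$$U_{(i)}=i/n+n^{-1/2}B(i/n)+O_P(n^{-1}\ln n).\tag{6}$$

We take the same $B$ for all $n$. Here and below, error terms are uniform in the indices and sets involved. With $k=|S|\ge1$, we also have

$$f(S)=k^2/2+O_P\big(k^{3/2}\ln^{1/2}(en/k)\big),\tag{7}$$

$$f(S_k)=k^2/2+O_P(n\ln n),\qquad d_j(S_k)=k+O_P(\sqrt{n\ln n}),\tag{8}$$

$$\|W\|=O_P(\sqrt n),\qquad\text{where }W=(q_{ij}-1)_{i,j}.\tag{9}$$

Estimates (7) and (8) follow from Hoeffding's inequality and a union bound. Estimate (9) is the bound of Füredi and Komlós ([4]) on the operator norm.

Finally, with $y_j=\lambda a_j-d_j$, we have the identity

$$H_\lambda(V\setminus T)-H_\lambda(V)=\sum_{j\in T}y_j+\sum_{i,j\in T,\ i<j}q_{ij}.\tag{10}$$

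**Property 4.** *If $\varepsilon\sqrt{n/\ln n}\to\infty$, then whp $N=I=1$ and $\min\overline f=\lambda_0b$, where $\lambda_0=f(V)/a(V)$.*

*Proof.* We have $\lambda_0=n/(1+2\varepsilon)+O_P(\sqrt n)$ and $H_{\lambda_0}(V)=0$. Let $|S|=k$ and $r=n-k$. By (6),

$$a(S)\ge\varepsilon k+\frac{k^2}{2n}-O_P\Big(\frac k{\sqrt n}\Big),\qquad a(V\setminus S)\le(1+\varepsilon)r-\frac{r^2}{2n}+O_P\Big(\frac r{\sqrt n}\Big).$$

If $k\le r$, use the first inequality with (9). Otherwise use the second with (8)-(10). In both cases

$$H_{\lambda_0}(S)\le-\frac{\varepsilon kr}{1+2\varepsilon}+O_P\big(\min(k,r)\sqrt{n\ln n}\big).$$

So whp $\emptyset$ and $V$ are both optimal at $\lambda_0$, which is then the only breakpoint. It is also the first multiplier tried by the algorithm. ∎

Thus, for a narrow range of weights, the best bound equals the lower estimate $\lambda_0b$ of [1, Property 8].

**From now on $\varepsilon=\kappa/\sqrt n$, with $\kappa\ge0$ fixed.** Put

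$$\lambda(v)=n+(v-\kappa)\sqrt n,\qquad X_v(t)=\int_0^t\big(B(s)+\kappa(1-s)+vs\big)\,ds\quad(0\le t\le1).$$

**Property 5.** *(a) Uniformly in $k$ and in bounded $v$,*

$$\max_{|S|=k}H_{\lambda(v)}(S)=-n^{3/2}X_v(k/n)+O_P(n^{4/3}).$$

*The same estimate holds for $H_{\lambda(v)}(S_k)$, and every maximizer satisfies $d_j(S)\le k+O_P(n^{2/3})$ for all $j$.*

*(b) Uniformly for $\kappa<v\le\sqrt n$, we have $|S(\lambda(v))|=O_P\big(n(v-\kappa)^{-3/2}\big)$.*

*Proof.* (a) Let $t=k/n$. Summing (6), and using the Hölder continuity of $B$ with exponent $1/3$, we get

$$a(S_k)=\frac{k^2}{2n}+\sqrt n\Big(\kappa t+\int_0^tB\Big)+O_P(n^{1/6}).$$

With (8), this gives the estimate for $S_k$.

Let $S$ be obtained from $S_k$ by exchanging $h$ items. The sum of the ranks grows by at least $h^2$, so $a(S)-a(S_k)\ge h^2/n-O_P(h/\sqrt n)$. By (9), $f(S)-f(S_k)=O_P(n\sqrt h)$. The gain in $H$ is therefore at most $O_P(n\sqrt h)-h^2/2$. This is at most $O_P(n^{4/3})$, and it is negative unless $h=O_P(n^{2/3})$. The bound on $d_j(S)$ now follows from (8).

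(b) By (6), (7) and $|B(s)|=O(s^{1/3})$, a set of size $tn$ satisfies

$$H_{\lambda(v)}(S)\le n^{3/2}\big(O_P(t^{4/3})-(v-\kappa)t^2/2\big).$$

For an optimal set the left side is non-negative. ∎

## 3. THE NUMBER OF BREAKPOINTS.

Let $\tau(v)$ be the smallest minimizer of $X_v$. It is non-increasing in $v$, and it is the only minimizer for all but countably many $v$. It equals $1$ for very negative $v$, and it is $O(v^{-3/2})$ as $v\to\infty$. Put $v_0=\sup\{v:\tau(v)=1\}$. Since $X_v'(1)=v$, we have $v_0\le0$.

Let $Z$ be standard normal. For $v<0$, put $m(x)=E(v+x-\sigma Z)_+$. The function $m(x)-x$ decreases strictly from $+\infty$ to $v$, so it has a unique zero $\rho(v)$, which is positive. Put

$$p(v)=P\big(\sigma Z<v+\rho(v)\big).$$

Then $\rho(v)\to0$ as $v\to-\infty$, and $\rho'=p/(1-p)\ge p$. Hence $p$ is integrable on $(-\infty,0)$. Let $g(v)=p(v)$ for $v<v_0$, and $g(v)=\tau(v)$ for $v\ge v_0$.

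**Property 6.** *For almost every $v$, $Y(\lambda(v))/n\to g(v)$ in probability. On the event $v<v_0$, moreover, $n-|S(\lambda(v))|=(\rho(v)+o_P(1))\sqrt n$.*

*Proof.* By Fubini's theorem we may assume that, almost surely, $v\ne v_0$ and $X_v$ has a unique minimizer. Write $\lambda=\lambda(v)$ and $S=S(\lambda)$. By Property 5, $|S|/n\to\tau(v)$. If $v>v_0$, then whp $d_j(S)<\lambda(1+\varepsilon)$ for all $j$, so every item of $S$ is fragile.

Suppose that $v<v_0$. Let $S^j\subseteq S$ be the smallest maximizer of $H_\lambda$ among the sets avoiding $j$. Its value is within $Kn$ of the optimum. Since $1$ is the only minimizer of $X_v$ and $X_v'(1)<0$, the difference $X_v(t)-X_v(1)$ is at least a positive multiple of $1-t$. By Property 5, the complements of $S$ and of all the $S^j$ have size $O_P(n^{5/6})$, hence whp at most $n^{6/7}$. For $r=|T|\le n^{6/7}$, (7) turns the right side of (10) into

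$$\sum_{j\in T}y_j+r^2/2+o_P(r\sqrt n).\tag{11}$$

Let $z_j=(d_j-n)/\sqrt n$. These variables have bounded second moments, and any two of them are asymptotically independent copies of $\sigma Z$. Their empirical law therefore converges in probability to that of $\sigma Z$, with first absolute moments.

Given the profits, the $y_j$ are independent, and uniform on intervals of length $\lambda$ with right ends $(v-z_j)\sqrt n+O(1)$. Bernstein's inequality at the integer values of $x\sqrt n$ gives

$$\#\{j:y_j>-x\sqrt n\}=(m(x)+o_P(1))\sqrt n\qquad\text{uniformly for }|x|\sqrt n\le2n^{6/7}.$$

Let $y_{(1)}\ge y_{(2)}\ge\dots$ be the ordered $y_j$. It follows that for each small $\eta>0$ there is $\eta'>0$ such that whp

- $y_{(r)}+r\ge\eta'\sqrt n$ for $r\le(\rho-\eta)\sqrt n$;
- $y_{(r)}+r\le-\eta'\sqrt n$ for $(\rho+\eta)\sqrt n\le r\le n^{6/7}$.

From size $r-1$ to size $r$, the maximum of the main part of (11) changes by $y_{(r)}+r-1/2$. If one item is forced into $T$, then $y_{(r)}$ may have to be replaced by $y_{(r-1)}$. In either case, a size with $|r-\rho\sqrt n|\ge2\eta\sqrt n$ loses a fixed multiple of $\sqrt n\max(r,\sqrt n)$ against the nearer of the sizes $(\rho\pm\eta)\sqrt n$. This exceeds the error in (11). Hence the complements of $S$ and of the $S^j$ all have size $(\rho+o_P(1))\sqrt n$.

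An item $j\in S$ is fragile if $\lambda(1+\varepsilon)\ge d_j(S)$. It is not fragile if $\lambda(1+\varepsilon)<d_j(S^j)$, because $S^j\cup j$ then still beats every set avoiding $j$. These two thresholds differ by at most $K|S\setminus S^j|=o_P(\sqrt n)$.

With $T=V\setminus S$, we have $d_j(S)=d_j-|T|-(W1_T)_j$. By (9), $\|W1_T\|^2=O_P(n^{3/2})$, so $|(W1_T)_j|\le n^{1/3}$ for all but $o_P(n)$ items. Up to $o_P(n)$ exceptions, the fragile items are thus those with $z_j<v+\rho$. ∎

**Theorem 1.** *In the model of section 1 with $\varepsilon=\kappa/\sqrt n$, the ratio $N/\sqrt n$ converges in distribution to the almost surely positive and finite variable*

$$\int_{-\infty}^{v_0}p(v)\,dv+\int_{v_0}^{\infty}\tau(v)\,dv.$$

*Proof.* By Properties 5 and 6, $g(v)$ is, for almost every $v$, the limit in probability of a bounded function of $|S(\lambda(v))|$. Indeed, take $p(v)$ if $v<0$ and $n-|S|\le n^{6/7}$, and take $|S|/n$ otherwise. This function is $\mathcal F_{\lambda(v)}$-measurable, so Property 6 gives $E[Y\mid\mathcal F_{\lambda(v)}]/n\to g(v)$ in $L^1$.

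Fix a large $M$ such that Property 6 holds at $-M$. Apply Property 2 between $\lambda(-M)$ and $\lambda(n^{2/5})$, where $d\lambda/\lambda=(1+o(1))\,dv/\sqrt n$. Both $Y_0$ and $D$ contribute $o_P(\sqrt n)$. The remaining contributions to $N/\sqrt n$ are as follows.

- The range $|v|\le M$ gives $\int_{-M}^Mg+o_P(1)$, by dominated convergence.
- The range $M<v\le n^{2/5}$ gives $O_P(M^{-1/2})$, by $Y\le|S(\lambda)|$ and Property 5(b).
- Beyond $v=n^{2/5}$ only $O_P(n^{2/5})$ items remain, which gives $o_P(1)$.
- Up to $v=-M$ there are at most $n-|S(\lambda(-M))|$ breakpoints. On the event $v_0>-M$, this gives at most $\rho(-M)+o_P(1)$.

Letting $M\to\infty$ completes the proof. ∎

## 4. ANALYSIS OF THE ALGORITHM.

In our notation, Algorithm 1 of [1] is the following.

**ALGORITHM.**

a) *Start.* Set $S^-:=V$ and $S^+:=\emptyset$.

b) *Flow.* Find the $\lambda$ for which $H_\lambda(S^-)=H_\lambda(S^+)$. Compute $S(\lambda)$ by one maximum flow.

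c) *Test.* If $H_\lambda(S(\lambda))=H_\lambda(S^-)$, stop. Otherwise $S(\lambda)$ replaces $S^-$ if its weight exceeds $b$, and replaces $S^+$ if not. Return to b).

Put $t^*=\sqrt\beta$, and

$$F^+(v)=-\min_{t\le t^*}X_v(t),\qquad F^-(v)=-\min_{t\ge t^*}X_v(t).$$

We shall use the following estimate (Isozaki and Watanabe [9]). If $w$ is a standard Brownian motion, then

$$P\Big(1+x+\int_0^xw\ge0\ \text{ for all }0\le x\le T\Big)=O(T^{-1/4}).\tag{12}$$

The covering argument in the next proof is adapted from Sinai ([12]).

**Property 7.** *Almost surely there is a unique $v^*$ with $F^+(v^*)=F^-(v^*)$. The function $X_{v^*}$ has exactly two minimizers $t_+<t^*<t_-$, and for every $\delta>0$, as $y\to0$,*

$$F^\pm(v^*+y)=F^\pm(v^*)-t_\pm^2y/2+O(|y|^{3-\delta}).$$

*Proof.* By scaling and Blumenthal's zero-one law,

$$\liminf_{x\downarrow0}\ x^{-3/2}\int_0^x\big(B(t^*+s)-B(t^*)\big)\,ds<0.$$

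Hence $t^*$ minimizes no $X_v$ over $[0,1]$. The non-decreasing function $F^+-F^-$ changes sign, and it therefore has positive one-sided slopes at any zero. So $v^*$ exists and is unique.

*A covering estimate.* Fix a large $M$ and small $\eta,\delta>0$. Consider the points $t_0\in[2\eta,1-2\eta]$ which minimize $X_v$ on $[t_0-2\eta,t_0+2\eta]$ for some $|v|\le M$. Let $t$ be the left end of a dyadic interval of length $h$ containing such a point. As $X_v'(t_0)=0$, Hölder continuity gives, for all small $h$,

$$|X_v'(t)|\le h^{1/2-\delta},\qquad X_v(t)-X_v(t_0)\le h^{3/2-\delta}.$$

Put $h_1=h^{1-2\delta}$ and $w_\pm(s)=\pm(B(t\pm s)-B(t))+Ms$. For both signs we obtain

$$h_1^{3/2}+h_1^{1/2}x+\int_0^xw_\pm\ge0\qquad(0\le x\le\eta).$$

For two independent Brownian motions, this event has probability $O(h_1^{1/2})$, by (12) and scaling. With respect to their law, $(w_+,w_-)$ has a density which is bounded in every $L^q$, $q<\infty$, uniformly in $t$. By Hölder's inequality, our event has probability $O(h^{1/2-2\delta})$. Markov's inequality and the Borel-Cantelli lemma then show that, for all small $h$, the points $t_0$ meet at most $h^{-1/2-3\delta}$ dyadic intervals.

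*Almost every $v$.* Let $\tau_+(v)$ be the smallest minimizer of $X_v$ on $[0,t^*]$. Consider the range where $|v|\le M$ and $\tau_+\in[2\eta,t^*-2\eta]$. There the monotone function $\tau_+$ changes dyadic interval at most $h^{-1/2-3\delta}$ times. The values of $v$ within $h^{1/2+4\delta}$ of a change have measure at most $2h^\delta$, which is summable over dyadic $h$. Also, $\tau_+$ is locally constant inside the sets where it equals $0$ or $t^*$. As $M,\eta,\delta$ are arbitrary, for all $v$ outside a null set $\mathcal N$ we have

$$\tau_+(v+y)-\tau_+(v)=O(|y|^{2-\delta})\quad\text{for every }\delta>0.$$

Integration gives the required expansion of $F^+$ at such a $v$. The set $\mathcal N$ depends only on the restriction of $B$ to $[0,t^*]$.

*The value $v^*$.* Take a smooth $\varphi$, positive on $(t^*,1)$ and zero elsewhere, with $\int\varphi'^2=1$. Write $B=\tilde B+Z\varphi$, with $Z$ standard normal and independent of $\tilde B$. Then $X_v=\tilde X_v+Z\psi$, where $\psi(t)=\int_0^t\varphi$, while $F^+$ and $\mathcal N$ depend only on $\tilde B$. Since $X_{v^*}$ has a minimizer beyond $t^*$, for some integer $k$ we have

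$$Z=\max_{t\ge t^*+1/k}\frac{-F^+(v^*)-\tilde X_{v^*}(t)}{\psi(t)}.$$

Given $\tilde B$, the right side is a Lipschitz function of $v^*$, so it maps $\mathcal N$ to a null set. Hence $v^*\notin\mathcal N$ almost surely.

For $F^-$, apply the same argument to $X_v-X_v(t^*)$, with $\varphi$ supported on $[0,t^*]$. ∎

Call the side $+$ *rough* if $t_+>0$, and the side $-$ *rough* if $t_-<1$. Let $\nu$ be the number of rough sides. When $\kappa=0$, every $X_v$ takes negative values near $0$, so $\nu\ge1$ almost surely.

Fix $0<\delta\le1/10$ and put $\xi=n^{-1/7}$. The positive constants $c,C$ below may depend on $B$ and $\delta$, but not on $n$. Each set $S$ defines a line $\ell_S(v)=n^{-3/2}H_{\lambda(v)}(S)$, of slope $-a(S)/n$. Let $F_n=\max_S\ell_S$, and let $v_n$ be the first $v$ with $|S(\lambda(v))|\le t^*n$.

We use the abscissa $x=v-v_n$, and write $s(x)$ for the right slope of $F_n$. The *defect* of a set $S$ is $F_n(v_n)-\ell_S(v_n)$. The optimal set at abscissa $x$ has defect

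$$\gamma(x)=\int|z|\,ds(z),$$

the integral being taken over $(0,x]$ or $(x,0)$.

**Property 8.** *Whp the following hold, for $x$ in any given bounded range.*

*(a) $\lambda(v_n)$ is the best multiplier, $|v_n-v^*|\le C\xi$, and $s$ jumps by at least $c$ at $0$.*

*(b) $\gamma(x)\le C|x|(|x|^{2-\delta}+\xi^{1/2})$, and $\gamma(x)=0$ if $|x|<n^{-4}$.*

*(c) Let $J$ be an interval with one end at $v^*$, on which $c\le\tau<1$. If $v_n+x\in J$, if $x'$ lies between $0$ and $x$, and if $|x-x'|\ge\xi^{1/4}$, then*

$$\gamma(x)-\gamma(x')\ge c|x|\,|x-x'|^{2+\delta}.$$

*In particular, on a rough side, $\gamma(x)\ge c|x|^{3+\delta}$ whenever $|x|\ge\xi^{1/4}$.*

*Proof.* Let $F_n^+$ and $F_n^-$ be the maxima of $\ell_S$ over $|S|\le t^*n$ and over $|S|>t^*n$. These functions are convex, and by Property 5 they are within $\xi$ of $F^+$ and $F^-$. Property 7 then gives $|v_n-v^*|\le C\xi$. Taking difference quotients with step $|x|+\xi^{1/2}$, we find that on the side $\pm$

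$$s(x)=-t_\pm^2/2+O(|x|^{2-\delta}+\xi^{1/2}).$$

Since $b/n\to(t^*)^2/2$, this proves (a) and the inequality in (b). The rest of (b) follows from Property 3.

On $J$, the value $t=\tau(v)$ satisfies $X_v'(t)=0$, that is,

$$v=-\big(B(t)+\kappa(1-t)\big)/t.$$

For $t\ge c$, the right side is Hölder continuous with exponent $1/(2+\delta)$. So the slope $-\tau^2/2$ of $\max(F^+,F^-)$ increases by at least $ch^{2+\delta}$ over any subinterval of $J$ of length $h$. Comparing difference quotients on the outer thirds of that subinterval, we see that $s$ increases inside it by at least $ch^{2+\delta}-C\xi/h$. Apply this to the half of the interval between $x'$ and $x$ which is adjacent to $x$. This gives the first assertion of (c).

On a rough side, a short interval $J$ qualifies. Taking $x'=0$, and using the monotonicity of $\gamma$ on each side, gives the last assertion. ∎

Let $\ell_\pm$, $s_\pm$ and $\gamma_\pm$ be the lines, slopes and defects of the current sets $S^\pm$. Step b) is performed at the abscissa

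$$x=\frac{\gamma_+-\gamma_-}{s_+-s_-},\qquad\text{where }c\le s_+-s_-\le1.\tag{13}$$

The algorithm stops exactly when both defects are zero. Otherwise it replaces a set with the larger defect $\Gamma=\max(\gamma_+,\gamma_-)$.

The variation of $s$ between $0$ and either current tangent, excluding the jump at $0$, is at most $(1-c)(s_+-s_-)$. Together with Property 8(b), this gives for the new defect

$$\gamma(x)\le(1-c)\Gamma,\qquad\gamma(x)\le C\Gamma(\Gamma^{2-\delta}+\xi^{1/2}).\tag{14}$$

For the same reason, if the replaced set was found at abscissa $z$, then

$$|x|\le(1-c)|z|.\tag{15}$$

The initial defect lies between $c$ and $C$ on a rough side, and it is at most $C\xi$ on a side which is not rough.

A replacement thus roughly cubes the defect, unless the two terms in (13) nearly cancel. Call an iteration *exceptional* if

$$\Gamma\ge n^{-1/100}\quad\text{and}\quad|x|\le\Gamma^{1+9\delta}/\ln n.$$

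To exclude such iterations we perturb the starting line. The relative perturbation is only squared at each replacement, while the defect is cubed, so the perturbation remains large enough to spoil the cancellation.

**Property 9.** *Whp no iteration is exceptional.*

*Proof.* If $\nu\le1$, one defect is always at most $C\xi$, and the claim follows from (13). Suppose that $\nu=2$, so that $v_0<v^*$.

*A free parameter.* The first iterate $v$ on the side $-$ satisfies $-X_v(1)-F^+(v)\le2\xi$. The left side is continuous and decreasing in $v$, and it is positive at $v_0$. Hence all iterates exceed some $v_1\in(v_0,v^*)$, and Property 8(c) applies with $J=(v_1,v^*)$.

By Property 5, for some $\eta>0$ the set $S=S(\lambda(v_1))$ has at most $(1-3\eta)n$ items. Each of them satisfies $\lambda(v_1) a_j<d_j(S)\le|S|+o(n)$. So whp $S$ is contained in the set $L$ of the $\lfloor(1-\eta)n\rfloor$ lightest items.

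After discarding an event of arbitrarily small probability, we may take $\eta,c,C$ deterministic and assume all the preceding estimates. Condition on the profits, on $L$, and on the weights in $L$. This fixes $v_n$, and the optimal set at every abscissa in the range visited by the algorithm. The other weights enter only through the starting line

$$\ell_V=n^{-3/2}f(V)-(\lambda/n)\zeta,\qquad\text{where }\zeta=a(V)/\sqrt n.$$

Those weights are independent and uniform on an interval whose length is whp at least $\eta/2$. Hence $\zeta$ has conditional density at most $C$.

*Comparison of two runs.* Take two retained outcomes with $\zeta>\zeta'$, and use primes for the second. Suppose that both runs choose the same sides in iterations $1,\dots,k-1$, and that iteration $k$ is exceptional in both. We shall show that $\zeta-\zeta'$ is very small.

Raising $\ell_V$, or moving either point of tangency to the right, moves the intersection of the two lines to the right. By induction, $x'\ge x$ in each of these iterations. Thus $\gamma'_+\ge\gamma_+$ and $\gamma'_-\le\gamma_-$ throughout.

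Let $\gamma_0,\dots,\gamma_m$ be the successive values of $\gamma_-$ up to the start of iteration $k$. They are all at least $n^{-1/100}/2$. Put $u_i=1-\gamma_i'/\gamma_i$, and let $x\le x'<0$ be the abscissas which produce $\gamma_{i+1}$ and $\gamma'_{i+1}$. Then

$$x'-x\ \ge\ \ell_+(x')-\ell_-(x')\ \ge\ \ell'_-(x')-\ell_-(x')\ \ge\ c(\gamma_i-\gamma_i')\ =\ cu_i\gamma_i.$$

The second inequality holds because $\ell_+(x')\ge\ell'_+(x')=\ell'_-(x')$. For $i=0$, the third follows from the formula for $\ell_V$. For $i\ge1$, its left side is $\int(x'-z)\,ds(z)$, taken between the two previous points of tangency, where $x'-z\ge c|z|$ by (15).

If $x'-x\ge\xi^{1/4}$, use Property 8(b), (c) together with $\gamma_{i+1}\le|x|\le C\gamma_i$. This gives

$$u_{i+1}\ge cu_i^{2+\delta}|x|^{2\delta}\ge cu_i^{2+\delta}\gamma_{i+1}^{2\delta}.$$

If $x'-x<\xi^{1/4}$, then $u_i^2\le C\xi^{1/2}n^{1/50}\le n^{-1/20}$.

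Put $\omega_i=-\ln\max(u_i,n^{-1/20})$ and $g_i=\ln(C/\gamma_i)$, with $C$ so large that $g_i\ge1$. Both cases give the first of the following inequalities, and (14) gives the second:

$$\omega_{i+1}\le(2+\delta)\omega_i+2\delta g_{i+1}+C,\qquad g_{i+1}\ge\max\big(g_i+c,\ (3-\delta)g_i-C\big).$$

Hence $g_i\le(3-\delta)^{i-m}g_m+C$. As $(2+\delta)/(3-\delta)<3/4$, summation yields

$$\omega_m\le(2+\delta)^m(\omega_0+C)+8\delta g_m.$$

On the other hand, iteration $k$ is exceptional in both runs. So at that iteration

$$\gamma_m-\gamma'_m\le(\gamma_--\gamma_+)+(\gamma'_+-\gamma'_-)\le C\gamma_m^{1+9\delta}/\ln n.$$

Thus $\omega_m\ge9\delta g_m+\ln\ln n-C$, and therefore

$$\omega_0\ge(\delta g_m+\ln\ln n)\,2.1^{-m}-C.$$

Let $k'\ge(k-1)/2$ be the larger of the numbers of replacements made on the two sides. At iteration $k$ the two defects are within a factor 2 of each other. So (14), applied to the side with $k'$ replacements, gives $g_m\ge c\,2.8^{k'}$. Since $m\le k'$, we conclude that

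$$\zeta-\zeta'\le Ce^{-\omega_0}\le C\exp\big(-c\,1.1^k-3^{-k}\ln\ln n\big).$$

*Conclusion.* For each $k$ and each sequence of sides, the offending values of $\zeta$ lie in an interval of this length. Their total probability is at most

$$C\sum_{k\ge1}2^k\exp\big(-c\,1.1^k-3^{-k}\ln\ln n\big),$$

which tends to $0$ by dominated convergence. ∎

**Theorem 2.** *In the model of section 1 with $\varepsilon=\kappa/\sqrt n$, the number $I$ of maximum flows satisfies*

$$\frac I{\log_3\ln n}\longrightarrow\nu=\mathbf 1\{t_+>0\}+\mathbf 1\{t_-<1\}\qquad\text{in distribution.}$$

*Proof.* We count the replacements on each side separately.

By (14), after a number of replacements independent of $n$, each further one raises the defect to a power at least $3-2\delta$, until $\gamma^{2-\delta}\le\xi^{1/2}$. From then on, each replacement multiplies the defect by at most $C\xi^{1/2}$. By Property 8(b), a bounded number of these brings it to zero, and that side is not replaced again. So a rough side is replaced at most $\ln\ln n/\ln(3-2\delta)+C$ times, and any other side at most $C$ times.

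Conversely, consider a rough side whose defect is $\gamma\ge n^{-1/100}$. By Properties 8(c) and 9, its next defect is at least

$$c\big(\gamma^{1+9\delta}/\ln n\big)^{3+\delta}.$$

So a replacement multiplies $\ln(1/\gamma)+C\ln\ln n$ by at most $(1+9\delta)(3+\delta)$. This quantity is initially $O(\ln\ln n)$, and it must exceed $(\ln n)/100$ before the algorithm can stop. The side is therefore replaced at least

$$\frac{(1-o(1))\ln\ln n}{\ln\big((1+9\delta)(3+\delta)\big)}$$

times. Letting $\delta\to0$ gives the result. ∎

## 5. RELATION TO COMPUTATIONAL EXPERIENCE.

The precision of the bound, measured in [1, Table 2], can be read from the same limit.

**Property 10.** *For $\varepsilon=\kappa/\sqrt n$, the variable $\sqrt n\,(\min\overline f-f^*)/f^*$ converges in distribution to*

$$\frac2\beta\Big(X_{v^*}(t^*)-\min_tX_{v^*}(t)\Big)>0.$$

*Proof.* Let $\lambda^*=\lambda(v_n)$. The largest feasible $S_k$ has $k=t^*n+O_P(\sqrt n)$, and it leaves a slack of at most 2. By (7), an optimal solution also has size $t^*n+O_P(\sqrt n)$. For feasible $S$ we have $f(S)\le\lambda^*b+H_{\lambda^*}(S)$, with equality up to $O_P(n)$ for $S_k$. Property 5 therefore gives

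$$f^*=\lambda^*b-n^{3/2}\big(X_{v^*}(t^*)+o_P(1)\big).$$

The same formula holds for $\min\overline f$, with $\min X_{v^*}$ in place of $X_{v^*}(t^*)$. Finally, $f^*/n^2\to\beta/2$. ∎

The tables of [1] have $R=50$ and $n\le50$, which corresponds to $\kappa=\sqrt n/49<0.15$. With the same $R$, even $n=10\,000$, the largest size in [8], gives only $\kappa\approx2$. This suggests that Theorems 1 and 2 describe the relevant regime for such sizes. If $R$ stays fixed while $n$ grows, however, Property 4 shows that the bound eventually reduces whp to $bf(V)/a(V)$, which requires no flow at all.

The results are asymptotic, and no experiments were made for this paper. They do not cover the integer weights of the usual benchmark collections, nor the ranges $R$ between the orders $\sqrt{n/\ln n}$ and $\sqrt n$.
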